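# A SQUARE ROOT LAW FOR THE STORAGE OF CONJUGATE GRADIENT PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

When the conjugate gradient method is restarted, information about the second derivative matrix $A$ can be kept in a preconditioner. We ask how much can be gained from a given amount of storage, when $A$ is positive definite and work is measured by the number of products with $A$. The usual way of removing $K$ small eigenvalues stores $K$ vectors. We show that $O(K^2)$ numbers of logarithmic length are enough, at the price of at most a logarithmic factor in the work. Thus in $n$ variables the storage of a few vectors removes $\sqrt n$ eigenvalues. The main result is a converse that applies to all algorithms and to all ways of coding the information. If the bound $\kappa\ge4$ on the condition number is $o(n)$, then in the worst case $o(n^2/\kappa)$ bits cannot improve even the leading constant of the classical conjugate gradient estimate, provided that the number of digits required is large but is $o(n/\sqrt\kappa)$. It follows that, when at least $n$ bits are stored, the construction is optimal up to logarithmic factors for classes of matrices defined by eigenvalue lower bounds that grow at most quadratically with the index.

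## 1. The preconditioned conjugate gradient algorithm

Let $F(\boldsymbol x)$ be a function of $n$ variables, let $\boldsymbol g_k$ be its gradient at the iterate $\boldsymbol x_k$, and let $P$ be a fixed positive definite matrix. One of the restart procedures considered by Powell [20] searches first along $-P\boldsymbol g_k$ and afterwards along the directions

$$\boldsymbol d_k=-P\boldsymbol g_k+\beta_k\boldsymbol d_{k-1},\qquad \beta_k=\frac{\boldsymbol g_k^{\mathrm T}P(\boldsymbol g_k-\boldsymbol g_{k-1})}{\boldsymbol d_{k-1}^{\mathrm T}(\boldsymbol g_k-\boldsymbol g_{k-1})}. \tag{1.1}$$

His aim is to carry curvature information across a restart without storing a matrix, and he suggests the study of further matrices $P$ that occupy only a few vectors. We investigate how much the best such matrix, or any other device of the same size, can achieve.

Near a solution, successive restarts meet nearly the same second derivative matrix with different gradients. Therefore the basic problem is to minimize

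$$F(\boldsymbol x)=\tfrac12\boldsymbol x^{\mathrm T}A\boldsymbol x-\boldsymbol b^{\mathrm T}\boldsymbol x, \tag{1.2}$$

when $A$ has been seen before and $\boldsymbol b$ is new. The eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $A$ are scaled to lie in $[1/\kappa,1]$. A gradient costs one product with $A$, and this is our unit of work. We require a vector $\boldsymbol x$ such that

$$\|\boldsymbol x-A^{-1}\boldsymbol b\|_A\le\varepsilon\|A^{-1}\boldsymbol b\|_A, \tag{1.3}$$

where $\|\boldsymbol v\|_A^2=\boldsymbol v^{\mathrm T}A\boldsymbol v$. When $P=I$ the classical estimate of the number of products is

$$\frac{\log(2/\varepsilon)}{\log(1/\rho)}\approx\tfrac12\sqrt\kappa\,\log(2/\varepsilon),\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{1.4}$$

The established techniques for reducing this number are deflation [18], of which Beale's restart [2] is the case of one vector, and limited memory preconditioners [11, 14]. If they are given $K$ eigenvectors, they replace $\kappa$ by $1/\lambda_{K+1}$. This takes $Kn$ numbers, which suggests that a few vectors of storage are worth a few eigenvalues.

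In Section 2 we find that they are worth $\sqrt n$ eigenvalues, because a matrix of order $O(K)$ can take the place of the $K$ eigenvectors. This is the easier half of the paper, and its ingredients are known. The matrix $P$ has the form of a two-level method with a polynomially smoothed coarse space [23], and the analysis is that of randomized range finding [12]. Related compressions occur in the sampling of signals on graphs [21], in sketched preconditioners for large eigenvalues [1, 10], and in the short representations of Krylov spaces of Neuenhofen and Groß [17].

Our main purpose is to show that no other use of the storage does much better. In order to cover all uses, we define a *scheme* with parameters $(S,T_0,J)$ to be a procedure of three stages.

1. It receives a string of $S$ bits, which may be any function of $A$.
2. It forms at most $T_0$ products with $A$, and keeps all the results.
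3. It receives $\boldsymbol b$, forms at most $J$ further products, and returns $\boldsymbol x$.

All stages may depend on a common random seed. Each vector that is multiplied may be any measurable function of what is known at the time. Arithmetic is exact, and there is no charge for it or for working space. The scheme is *accurate* on a class of matrices if, for each $A$ in the class and each $\boldsymbol b$, condition (1.3) holds with probability at least $\frac23$. Diagonal, sparse, low rank and learned preconditioners, held in finite precision and combined with any iteration, are all schemes.

Lower bounds without stored information are given by Nemirovsky [16] for deterministic methods, and by Braverman et al. [4] and Dereziński et al. [9] for randomized ones. The memory bounds of Marsden et al. [13] concern the working space for nonsmooth functions. These results do not say what a preconditioner can do for a quadratic. We take from [4] the use of Wishart matrices, whose Schur complements keep their distribution under adaptive products. We take from Borodin and Cook [3] the idea of guessing the contents of the store. The new step is an inequality, proved in Section 3, which shows that beating the rate $\rho$ on many right hand sides together is extremely improbable.

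In Section 4 we deduce that, in the worst case and for a stated range of $\kappa$ and $\varepsilon$, a fixed fraction of the work (1.4) cannot be saved with $o(n^2/\kappa)$ bits and $o(n)$ preliminary products. In Section 5 the upper and lower bounds are brought together.

## 2. A choice of $P$

The numbers $K$, $\gamma$, $\kappa$ and $\varepsilon$ in the following theorem are parameters of the method. Inequalities between symmetric matrices are in the sense of quadratic forms.

**Theorem 1.** *Let the eigenvalues of $A$ lie in $[1/\kappa,1]$, and let at most $K$ of them be less than $\gamma$, where $1\le K\le n$ and $0<\gamma<1$. Let $0<\varepsilon<1$ and $w=\log(48n\kappa/\varepsilon)$. By using $O(Kw/\sqrt\gamma)$ products one can construct a symmetric matrix $P$ that, with probability at least $0.99$, satisfies*

$$(1-\varepsilon)A^{-1}\le P\le A^{-1}. \tag{2.1}$$

*Only $O(K^2w)$ bits are retained, and from them $P\boldsymbol g$ can be calculated for any $\boldsymbol g$ with at most $w/\sqrt\gamma+4$ products. Both calculations use a working space of $O(n+K^2)$ numbers. The implied constants are absolute.*

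**Proof.** Let $\ell=\lceil w/(4\sqrt\gamma)\rceil$, let $q$ be the Chebyshev polynomial of degree $\ell$ for the interval $[\gamma,1]$, normalized by $q(0)=1$, and let $Q=q(A)$. Then $|q|\le1$ on $[0,1]$, and

$$q(\lambda)^2\le4e^{-4\ell\sqrt\gamma}\le\frac{\varepsilon}{12n\kappa},\qquad\gamma\le\lambda\le1. \tag{2.2}$$

Let the columns of $V$ be orthonormal eigenvectors for the $K$ least eigenvalues. They occur only in the analysis. We need an $n\times K'$ matrix $\Omega$ with elements $\pm1$, where $2\le K'=O(K)$, such that

$$V^{\mathrm T}\Omega\Omega^{\mathrm T}V\ge\tfrac12K'I. \tag{2.3}$$

As in [6], it is generated from a short seed. Put $D=V^{\mathrm T}\Omega\Omega^{\mathrm T}V/K'-I$. If the signs are independent, Theorem 4.6.1 of [24] gives $\|D\|\le C\max(\xi,\xi^2)$ with probability at least $1-2e^{-u^2}$, where $\xi=(\sqrt K+u)/\sqrt{K'}$ and $C$ is absolute. Let $r=\lceil\log_2K\rceil+2$. Integration over $u$ shows that, if $K'$ is a sufficiently large constant multiple of $K$, then $\mathrm E\,\mathrm{tr}\,D^{2r}\le K8^{-2r}$.

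This trace is a polynomial of degree $4r$ in the signs, so its mean is unchanged if they are only $4r$-wise independent. Hence (2.3) fails with probability at most $K4^{-2r}<0.01$. Such signs are obtained by taking one bit from each value of a random polynomial of degree less than $4r$, over a field of characteristic two with between $nK'$ and $2nK'$ elements. Only the coefficients are stored, which takes $O(K\log 2n)$ bits.

Next we calculate, one column at a time, the matrix

$$G=\Omega^{\mathrm T}AQ^2\Omega, \tag{2.4}$$

which needs $K'(2\ell+1)$ products. Let $\theta=\varepsilon/(2\kappa)$. We round the elements of $G$ symmetrically to the nearest multiples of $\theta/(2K')$ and add $\frac12\theta I$. The result $\tilde G$ satisfies $0<\tilde G-G\le\theta I$. Since the elements of $G$ are at most $n$ in modulus, $\tilde G$ occupies $O(K^2w)$ bits. We define

$$P=A^{-1}(I-Q^2)+Q^2\Omega\tilde G^{-1}\Omega^{\mathrm T}Q^2. \tag{2.5}$$

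Two consecutive runs of $\ell$ steps of the Chebyshev iteration for $A\boldsymbol y=\boldsymbol g$, starting from zero, give the vector $A^{-1}(I-Q^2)\boldsymbol g$ and its residual $Q^2\boldsymbol g$. Therefore $P\boldsymbol g$ needs $4\ell$ products and a fixed number of working vectors.

It remains to deduce (2.1) from (2.3). For any $\boldsymbol e$, put $\boldsymbol g=A\boldsymbol e$. Minimization of a quadratic in $\boldsymbol c$ gives the identity

$$\boldsymbol g^{\mathrm T}(A^{-1}-P)\boldsymbol g=\min_{\boldsymbol c}\left\{\|Q(\boldsymbol e-\Omega\boldsymbol c)\|_A^2+\boldsymbol c^{\mathrm T}(\tilde G-G)\boldsymbol c\right\}. \tag{2.6}$$

In particular $P\le A^{-1}$. Now let $\boldsymbol c$ be the shortest solution of $V^{\mathrm T}\Omega\boldsymbol c=V^{\mathrm T}\boldsymbol e$. By (2.3) we have $\|\boldsymbol c\|^2\le2\|\boldsymbol e\|^2/K'$, and since $\|\Omega\|^2\le nK'$ we have $\|\boldsymbol e-\Omega\boldsymbol c\|^2\le6n\|\boldsymbol e\|^2$. The vector $\boldsymbol e-\Omega\boldsymbol c$ is orthogonal to the columns of $V$, so (2.2) applies to all its eigencomponents. Hence expression (2.6) is at most

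$$\left(\frac{\varepsilon}{2\kappa}+\theta\right)\|\boldsymbol e\|^2\le\varepsilon\|\boldsymbol e\|_A^2=\varepsilon\,\boldsymbol g^{\mathrm T}A^{-1}\boldsymbol g,$$

which completes the proof. ∎

When (2.1) holds, $\boldsymbol x=P\boldsymbol b$ satisfies (1.3) for every $\boldsymbol b$. For small $\varepsilon$ the work is about twice the standard estimate for deflation by $K$ exact eigenvectors.

The proof of (2.1) uses only that $q(0)=1$ and that $q$ is small at all but $K$ eigenvalues. Hence other polynomials allow the exceptional eigenvalues to be large, as in the case of Luenberger that is mentioned in [20]. The word length then has to cover the size of $\|Q\|$.

The same matrix serves for general functions. Suppose that products can be formed with the second derivative matrix $A$ at one fixed point, and that $a^{-1}A\le\nabla^2F(\boldsymbol x)\le aA$ for all $\boldsymbol x$. Take $\varepsilon=\frac12$ and assume (2.1). In the variables $P^{-1/2}\boldsymbol x$ the ratio of the curvature bounds is $\chi=2a^2$. With exact line searches, $\boldsymbol g_k$ is orthogonal to $\boldsymbol d_{k-1}$, and (1.1) gives $\|\beta_k\boldsymbol d_{k-1}\|\le\chi\|\boldsymbol g_k\|$ in these variables. The usual argument [19] then yields

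$$F(\boldsymbol x_{k+1})-\min F\le\left(1-\frac1{\chi(1+\chi^2)}\right)\left(F(\boldsymbol x_k)-\min F\right), \tag{2.7}$$

whether or not restarts along $-P\boldsymbol g_k$ are made. Thus the iteration (1.1) has a rate that depends only on $a$, and when $K\le\sqrt n$ it needs a bounded number of vectors of storage.

## 3. The errors of several minimizations

We let $W(n,\nu)$ be the distribution of $XX^{\mathrm T}$, where $X$ is an $n\times(n+\nu)$ matrix of independent standard normal variables. Two properties of a matrix $A$ with this distribution are required (see [15], Theorems 3.2.10, 3.2.11 and 3.2.15).

**(W1)** If $\boldsymbol v$ is a fixed unit vector, then $A\boldsymbol v=\alpha\boldsymbol v+\sqrt\alpha\,\boldsymbol z$, where $\alpha$ is a $\chi^2_{n+\nu}$ variable and $\boldsymbol z$ is standard normal in $\boldsymbol v^\perp$. The matrix $A-A\boldsymbol v\boldsymbol v^{\mathrm T}A/\alpha$ has the distribution $W(n-1,\nu)$ on $\boldsymbol v^\perp$. This matrix, $\alpha$ and $\boldsymbol z$ are independent.

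**(W2)** If $R$ is a fixed $n\times m$ matrix of rank $m$, then $\det(R^{\mathrm T}R)/\det(R^{\mathrm T}A^{-1}R)$ is distributed as a product of independent variables $\chi^2_{\nu+1},\dots,\chi^2_{\nu+m}$.

For positive integers $p$ we also use the elementary bounds

$$\mathrm E(\chi_s^2)^p\le(s+2p)^p,\qquad \mathrm E(\chi^2_s)^{-p}\le(s-2p)^{-p}, \tag{3.1}$$

the second of which requires $s>2p$.

**Lemma 1.** *Let $\boldsymbol z$ be standard normal in $\mathbb R^s$, where $s>2p$. Let $\boldsymbol a\in\mathbb R^s$ and $\beta\in\mathbb R$ be such that $\sigma^2=\beta^2+\|\boldsymbol a\|^2/s$ is positive. Then*

$$\mathrm E\|\boldsymbol a+\beta\boldsymbol z\|^{-2p}\le\sigma^{-2p}(s-2p)^{-p}. \tag{3.2}$$

**Proof.** For $u>0$ the concavity of the logarithm gives

$$\mathrm E\,e^{-u\|\boldsymbol a+\beta\boldsymbol z\|^2}=(1+2u\beta^2)^{-s/2}\exp\left(-\frac{u\|\boldsymbol a\|^2}{1+2u\beta^2}\right)\le(1+2u\sigma^2)^{-s/2}=\mathrm E\,e^{-u\sigma^2\|\boldsymbol z\|^2}.$$

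We multiply by $u^{p-1}/(p-1)!$, integrate over $u$, and apply (3.1). ∎

The next lemma is the basis of the lower bounds. Its proof follows the volume spanned by $m$ residuals. A product alters this volume through only one edge, so the bound on its effect is hardly larger for many right hand sides than for one.

**Lemma 2.** *Let $A$ have the distribution $W(n,\nu)$, let $\boldsymbol b_1,\dots,\boldsymbol b_m$ be fixed orthonormal vectors, and let $n>T+m+2p$. Suppose that a deterministic rule chooses $T$ vectors in turn, and sees the product of $A$ with each one before choosing the next. Let $\Delta_i$ be the distance in the norm $\|\cdot\|_A$ from $A^{-1}\boldsymbol b_i$ to their span. Then*

$$\mathrm E\prod_{i=1}^m\Delta_i^{-2p}\le(\nu+m+2p)^{mp}\left(1+\frac{\nu+m+4p}{n-T-m-2p}\right)^{Tp}. \tag{3.3}$$

**Proof.** We may assume that the chosen vectors are orthonormal. Indeed, orthogonalization loses no information, and replacing a redundant vector by a new direction cannot increase any $\Delta_i$. At a given stage let $U$ be the matrix of the vectors chosen so far, and let $Z$ be the orthogonal complement of their span. Put $r=\dim Z$ and $B=(\boldsymbol b_1,\dots,\boldsymbol b_m)$, and define

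$$\hat A=A-AU(U^{\mathrm T}AU)^{-1}U^{\mathrm T}A,\qquad R=B-AU(U^{\mathrm T}AU)^{-1}U^{\mathrm T}B. \tag{3.4}$$

Thus $\hat A$ is the Schur complement of $A$ on $Z$. The columns of $R$ lie in $Z$, and they are the residuals of the best approximations to the vectors $A^{-1}\boldsymbol b_i$ from the span of $U$.

Both $R$ and $A-\hat A$ are determined by the products already seen. Hence, for the next vector $\boldsymbol v\in Z$, seeing $A\boldsymbol v$ is equivalent to seeing $\hat A\boldsymbol v$. It follows from (W1) by induction that, conditionally on the past, $\hat A$ has the distribution $W(r,\nu)$ on $Z$. It follows also that the next residual matrix is

$$R_+=R-(\boldsymbol v+\boldsymbol z/\sqrt\alpha)\,\boldsymbol v^{\mathrm T}R, \tag{3.5}$$

where $\alpha$ is $\chi^2_{r+\nu}$ and $\boldsymbol z$ is an independent standard normal vector in $Z\cap\boldsymbol v^\perp$.

Suppose that $R$ has rank $m$, which is true initially. Choose an orthonormal basis $\boldsymbol u_1,\dots,\boldsymbol u_m$ of its range such that $\boldsymbol u_2,\dots,\boldsymbol u_m$ are orthogonal to $\boldsymbol v$, and let $\boldsymbol v^{\mathrm T}\boldsymbol u_1=\cos\phi$. The transformation (3.5) leaves $\boldsymbol u_2,\dots,\boldsymbol u_m$ unchanged. It replaces $\boldsymbol u_1$ by $\boldsymbol a-\boldsymbol z\cos\phi/\sqrt\alpha$, where $\boldsymbol a=\boldsymbol u_1-\boldsymbol v\cos\phi$. The vector $\boldsymbol a$ has length $|\sin\phi|$, and it lies in the orthogonal complement of $\boldsymbol v,\boldsymbol u_2,\dots,\boldsymbol u_m$ in $Z$, whose dimension is $s=r-m$. If $\boldsymbol z'$ is the projection of $\boldsymbol z$ on this complement, we have

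$$\frac{\det(R_+^{\mathrm T}R_+)}{\det(R^{\mathrm T}R)}=\left\|\boldsymbol a-\frac{\cos\phi}{\sqrt\alpha}\,\boldsymbol z'\right\|^2. \tag{3.6}$$

In particular the rank remains $m$ almost surely.

We apply Lemma 1 for fixed $\alpha$, with $\sigma^2=\alpha^{-1}\cos^2\phi+s^{-1}\sin^2\phi$. By convexity $\sigma^{-2p}\le\alpha^p\cos^2\phi+s^p\sin^2\phi$, and the mean of this bound is at most $(r+\nu+2p)^p$. Therefore, whatever $\boldsymbol v$ is chosen, the conditional mean of the $(-p)$th power of the ratio (3.6) is at most

$$\left(\frac{r+\nu+2p}{r-m-2p}\right)^p\le\left(1+\frac{\nu+m+4p}{n-T-m-2p}\right)^p. \tag{3.7}$$

Initially $\det(R^{\mathrm T}R)=1$, so after $T$ steps $\mathrm E\det(R^{\mathrm T}R)^{-p}$ is at most the $T$th power of the right hand side of (3.7).

At the end, the numbers $\Delta_i^2$ are the diagonal elements of $R^{\mathrm T}A^{-1}R=R^{\mathrm T}\hat A^{-1}R$, where $\hat A$ is inverted on $Z$. By Hadamard's inequality their product is at least the determinant of this matrix. Property (W2), applied conditionally on all the products, and the bound (3.1) give the remaining factor of (3.3). ∎

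## 4. The storage that is necessary

We let $\mathcal W(n,\kappa)$ be the class of symmetric $n\times n$ matrices whose eigenvalues satisfy

$$\max\left\{\frac1\kappa,\Big(\frac{i}{40n}\Big)^2\right\}\le\lambda_i\le1,\qquad i=1,\dots,n. \tag{4.1}$$

A lower bound for this class holds also for the class of all matrices with spectrum in $[1/\kappa,1]$. The extra restriction is needed in Section 5.

**Lemma 3.** *Let $4\le\kappa\le n/200$, let $\rho$ be defined by* (1.4), *and let $M=\lceil(\sqrt n+3)^2/\rho^2\rceil$. If $A$ has the distribution $W(n,M-n)$, then $A/(M(1+\rho)^2)$ belongs to $\mathcal W(n,\kappa)$ with probability at least $0.95$.*

**Proof.** For an $r\times M$ standard normal matrix with $r\le M$, the largest singular value exceeds $\sqrt M+\sqrt r+u$ with probability at most $e^{-u^2/2}$. The same bound holds for the probability that the least one is below $\sqrt M-\sqrt r-u$ (see [7], Theorem II.13). Taking $r=n$ and $u=3$, we find that the spectrum of $A$ lies in $[M(1-\rho)^2,M(1+\rho)^2]$, except with probability $0.023$. The scaled spectrum then lies in $[1/\kappa,1]$, which gives (4.1) for $i\le i_0=\lceil n/\sqrt\kappa\rceil$.

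Now let $j=2^ki_0<n$, where $k\ge0$. By interlacing, $\lambda_{j+1}(A)$ is at least the smallest eigenvalue of the leading principal submatrix of order $n-j$. We take $r=n-j$ and $u=j/(4\sqrt n)$. Since $\sqrt M-\sqrt{n-j}\ge j/(2\sqrt n)$, we obtain $\lambda_{j+1}(A)\ge j^2/(16n)$, except with probability at most $\exp(-4^kn/(32\kappa))$. The sum of these probabilities is less than $0.01$. Because $\rho\ge\frac13$ and $n\ge800$, we have $M(1+\rho)^2\le25n$, so (4.1) follows for $j<i\le\min(2j,n)$. ∎

**Theorem 2.** *For each $\delta\in(0,1)$ there is a number $c>0$ with the following property. Suppose that*

$$4\le\kappa\le cn,\qquad \exp(-cn/\sqrt\kappa)\le\varepsilon\le c. \tag{4.2}$$

*If a scheme is accurate on $\mathcal W(n,\kappa)$, and if $S\le cn^2/\kappa$ and $T_0\le cn$, then*

$$J\ge(1-\delta)\,\frac{\log(1/\varepsilon)}{\log(1/\rho)}. \tag{4.3}$$

**Proof.** Put $h=\log(1/\rho)$ and $L=\log(1/\varepsilon)$, so that $2/\sqrt\kappa\le h\le2.2/\sqrt\kappa\le1.1$. We may assume that $J\le L/h$. Fix $\eta\in(0,\frac1{20})$ such that $(1-8\eta)/(1+3\eta)>1-\delta$, and let $c\le\min(\eta,\frac1{200})$. We take $M$ from Lemma 3 and define

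$$\nu=M-n,\qquad p=\lfloor\eta nh\rfloor,\qquad m=\lfloor\eta nh/L\rfloor,\qquad T=T_0+m(J+1). \tag{4.4}$$

Condition (4.2) implies $L>1$ and $nh\ge2L/c$. Hence we have

$$1\le m\le p,\qquad p\ge\tfrac12\eta nh,\qquad mL\ge\tfrac12\eta nh,\qquad T+m+2p\le8\eta n. \tag{4.5}$$

Moreover $\nu\ge2nh$, so $m+4p\le3\eta\nu$ and $\nu+m+2p\le2(\nu-1)$. The definition of $M$ gives

$$\log(1+\nu/n)\le2h+7/\sqrt n\le2h(1+2\sqrt c).$$

Since $\log(1+ty)\le t\log(1+y)$ for $t\ge1$ and $y\ge0$, we deduce the bound

$$\log\left(1+\frac{\nu+m+4p}{n-T-m-2p}\right)\le2ah,\qquad a=\frac{(1+3\eta)(1+2\sqrt c)}{1-8\eta}. \tag{4.6}$$

Let $A$ have the distribution $W(n,\nu)$, and apply the scheme to the scaled matrix of Lemma 3. The scale factor is known and does not affect relative errors. We use one seed, and as right hand sides we take the first $2m$ coordinate vectors $\boldsymbol b_i$. Call the index $i$ *good* if the answer for $\boldsymbol b_i$ has the accuracy (1.3) and if $\boldsymbol b_i^{\mathrm T}A^{-1}\boldsymbol b_i\le20/(\nu-1)$.

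By (W2) the mean of $\boldsymbol b_i^{\mathrm T}A^{-1}\boldsymbol b_i$ is $1/(\nu-1)$. Thus each index is good with probability at least $0.95\times\frac23-0.05>\frac9{16}$. It follows that, with probability at least $\frac18$, there are $m$ or more good indices. We fix a seed for which this remains true.

There are $2^S$ strings and at most $2^{2m}$ sets of $m$ indices. Therefore some string and some set $\mathcal I$ of $m$ indices have the following property: with probability at least $2^{-S-2m-3}$, this string is the one supplied to the scheme and all the indices of $\mathcal I$ are good.

Consider the deterministic rule that runs the scheme with this fixed string, whatever $A$ may be. It performs the second stage once, performs the third stage for each $i\in\mathcal I$, and finally multiplies the $m$ answers by $A$. It uses at most $T$ products and has no other information about $A$, so Lemma 2 applies. On the event just described, $\Delta_i^2\le20\varepsilon^2/(\nu-1)$ for all $i\in\mathcal I$. Hence (3.3) and (4.6) imply

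$$2^{-S-2m-3}\le(40\varepsilon^2)^{mp}\,e^{2ahTp}. \tag{4.7}$$

We take logarithms, divide by $2mpL$, and use (4.5) together with $T_0\le cn$ and $S\le\frac14cn^2h^2$. The result is

$$1\le\frac{ahJ}{L}+\frac{2ac}{\eta}+\frac{c}{2\eta^2}+\frac{5+2a}{L}. \tag{4.8}$$

As $c$ tends to zero with $\eta$ fixed, the last three terms tend to zero uniformly, because $L\ge\log(1/c)$. Also $1/a$ tends to a limit that exceeds $1-\delta$. Thus (4.3) holds when $c$ is sufficiently small. ∎

The conjugate gradient method attains (1.4) with no stored information, so the constant in (4.3) cannot be improved. The threshold $n^2/\kappa$ is also correct for the class (4.1), apart from a logarithm. To see this, let $\varepsilon\le1/n$ and apply Theorem 1 with $K=\lceil40tn/\sqrt\kappa\rceil$ and $\gamma=t^2/\kappa$, where $1\le t\le\sqrt\kappa/40$. Then $O(t^2n^2w/\kappa)$ bits reduce the work to $O(1/t)$ times expression (1.4).

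## 5. The square root law

We now prescribe a lower bound for each eigenvalue. Let

$$0<\mu_1\le\dots\le\mu_n=1,\qquad \mu_i/i^2\ \text{nonincreasing}, \tag{5.1}$$

and let $\mathcal A(\mu)$ be the class of symmetric matrices that satisfy $\mu_i\le\lambda_i\le1$ for all $i$.

**Theorem 3.** *There is an absolute constant $c_1>0$ such that the following statements hold when* (5.1) *is satisfied and $\mu_K\le\frac14$.*

(a) *For $0<\varepsilon\le\frac12$, the method of Theorem* 1 *is accurate on $\mathcal A(\mu)$. It retains $O(K^2\log(n/\varepsilon))$ bits, which are found by $O(K\mu_K^{-1/2}\log(n/\varepsilon))$ products, and it uses $O(\mu_K^{-1/2}\log(n/\varepsilon))$ products for each $\boldsymbol b$.*

(b) *Let $c_1K^2\ge n$ and $e^{-c_1K}\le\varepsilon\le c_1$. Every scheme that is accurate on $\mathcal A(\mu)$, and that has $S\le c_1K^2$ and $T_0\le c_1K\mu_K^{-1/2}$, satisfies*

$$J\ge\tfrac13\,\mu_K^{-1/2}\log(1/\varepsilon). \tag{5.2}$$

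**Proof.** Condition (5.1) gives $\mu_i\ge(i/n)^2$. Therefore part (a) is the case $\gamma=\mu_K$ and $\kappa=n^2$ of Theorem 1.

For part (b), let $c$ be the constant of Theorem 2 for $\delta=\frac14$, and let $c_1=c/6400$. We now put $\kappa=1/\mu_K$ and $N=\lfloor K\sqrt\kappa/40\rfloor$. The inequalities $K\sqrt\kappa\le n\le c_1K^2$ show that

$$K\sqrt\kappa/80\le N\le n,\qquad \kappa\le c_1K\sqrt\kappa\le cN. \tag{5.3}$$

Thus the hypotheses of Theorem 2 on $\kappa$, $\varepsilon$, $S$ and $T_0$ hold in dimension $N$.

Let $H\in\mathcal W(N,\kappa)$. For $i\le K$ we have $\mu_i\le1/\kappa$, while for $i>K$ we have

$$\mu_i\le\mu_K\,(i/K)^2\le\big(i/(40N)\big)^2.$$

Hence the block diagonal matrix with blocks $H$ and $I_{n-N}$ belongs to $\mathcal A(\mu)$. A product with it costs one product with $H$. By extending $\boldsymbol b$ with zeros and discarding the last $n-N$ components of the answer, we obtain a scheme that is accurate on $\mathcal W(N,\kappa)$. Inequality (4.3) and the bound $\log(1/\rho)\le2.2/\sqrt\kappa$ give (5.2). ∎

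Part (b) includes two separate limitations. Taking $T_0=0$ shows that unlimited preliminary work does not compensate for too little storage. Taking $S=0$ shows that unlimited storage does not compensate for too little preliminary work. The matrix (2.5) meets both limits at once, up to logarithmic factors.

For example, let $\mu_i=(i/n)^{2/d}$ with $d\ge1$ fixed, which is the growth of the eigenvalues of second order elliptic problems in $d$ dimensions. Let $\varepsilon=1/n$, and let $J^*(S)$ be the least value of $J$ among accurate schemes that have $S$ bits and $T_0=0$. We take $K$ of order $\sqrt{S/\log n}$ in part (a), and $K=\lceil\sqrt{S/c_1}\rceil$ in part (b). For large $n$ and $n\le S\le c_2n^2$ we obtain

$$c_2\Big(\frac n{\sqrt S}\Big)^{1/d}\log n\ \le\ J^*(S)\ \le\ C_2\Big(\frac n{\sqrt S}\Big)^{1/d}(\log n)^{1+1/(2d)}, \tag{5.4}$$

where $c_2$ and $C_2$ are positive and depend only on $d$. If the same storage is spent on eigenvectors, the standard estimate is $(n^2/S)^{1/d}$, apart from logarithms. The optimal work is the square root of this quantity. Table 1 shows the case of a few vectors of storage.

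**Table 1.** Products for each new right hand side when $S$ is of order $n\log n$, with logarithmic factors omitted

| $d$ | Estimate for stored eigenvectors | The matrix (2.5) | Lower bound for all schemes with $T_0=0$ |
|---|---|---|---|
| 1 | $n$ | $n^{1/2}$ | $n^{1/2}$ |
| 2 | $n^{1/2}$ | $n^{1/4}$ | $n^{1/4}$ |
| 3 | $n^{1/3}$ | $n^{1/6}$ | $n^{1/6}$ |

The lower bounds are worst case statements for classes that are defined by eigenvalues. They do not restrict methods, such as multigrid, that exploit known structure in the eigenvectors. They count storage in bits, which is necessary because one real number can encode a whole matrix. Even without such coding, block Krylov representations [8] can take advantage of exact arithmetic. On the other hand they allow arbitrary adaptive and randomized products, as do the eigenvector bounds of Simchowitz et al. [22], which have no stored information.

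In Theorem 1 the retained data have finite precision, but we have not analysed the rounding errors of applying $P$, and we report no numerical experiments. That theorem holds for every spectrum. Whether it is nearly optimal when the eigenvalues grow faster than (5.1) allows is an open question.
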